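# Partial Reviews: Sharp Limits on What a Platform Gains by Letting Reviewers Stop Early

Claude

*Autonomous unpublished manuscript*

A platform that asks for detailed reviews loses respondents. An obvious remedy is to ask a coarse question first, follow it with finer ones, and keep whatever each reviewer answers before quitting. I determine how far this remedy can go in the two-state model of Murphy (2025), with log-concave tastes and scarce information. A reviewer is assumed to quit when the product of the numbers of options she has faced would exceed a private capacity, which is independent of her experience. Let $\kappa$ bound the factor by which a full review is more informative than the best binary one. Partial reviews can raise the learning rate of the best single format by a factor approaching $1+\ln\kappa$, and by no more. They cannot remove the trade-off between frequency and detail. In the worst case, as $\kappa\to\infty$, the best questionnaire learns $(2\ln 2+o(1))\ln\kappa/\ln\ln\kappa$ times more slowly than a platform that observes capacities. For yes/no questions, I determine to within one question how many extra answers guarantee a given share of this benchmark. No finite number guarantees all of it.

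## 1 Introduction

Reviewers differ in patience. Some will only click a thumb, some will choose among five stars, and a few will describe their experience in full. Murphy (2025) studies a platform that must offer all of them the same format, and shows that it should maximize the response rate times the informativeness of a response. Any such choice wastes information. A fine format drives away the impatient, and a coarse format asks too little of the patient.

It is tempting to blame this waste on the restriction to one format. The platform could start with a thumb, continue with follow-up questions, and record each answer as it arrives. Every reviewer would then be questioned up to the limit of her patience. One might expect this to be nearly as good as knowing each reviewer's patience in advance and giving her the best review she will complete.

This paper shows that the expectation is false, and finds the size of the failure. I compare three learning rates: that of the best single format, that of the best questionnaire, and that of reviews tailored to each reviewer's patience. As in Murphy's analysis, there are two states, tastes are log-concave, and each signal is nearly uninformative. Patience is independent of the signal and limits the product of the numbers of options a reviewer will face. The bounds depend on tastes only through an upper bound $\kappa$ on the learning loss of the best binary review, the statistic that Murphy bounds by 3.25 for generalized normal tastes.

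There are three results.

1. The largest possible gain of a questionnaire over the best single format is exactly $1+\ln\kappa$, as a supremum.

2. For large $\kappa$, the largest possible advantage of tailored reviews over the best questionnaire lies between
$$\frac{2\ln 2\cdot\ln\kappa}{\ln\ln\kappa+2}\quad\text{and}\quad\frac{2\ln 2\cdot\ln\kappa}{\ln\ln\kappa}.$$
This is the main result. The lower bound holds against every questionnaire, including those that ask non-threshold questions and adapt the number of options to earlier answers. In the examples that prove it, Murphy's single format is asymptotically as good as any questionnaire.

3. For yes/no questions, an explicit formula gives the number of extra answers per reviewer needed to guarantee a share $\rho<1$ of the tailored rate. It is accurate to within one question for every $\rho$ and every $\kappa>1$, and it diverges as $\rho\to1$.

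The obstacle is a conflict over the early questions. To learn from an impatient reviewer, the platform may have to ask at once whether she had a rare and revealing experience. That question spends half of all possible answer sequences on very few people. The patient reviewers needed those sequences to draw distinctions among more common experiences. The conflict can recur at many levels of patience, and the losses accumulate.

The examples have experiences of widely different rarity, and the ratio grows slowly in $\kappa$. They mark the limit of what can be promised for all log-concave tastes and are not meant to describe a typical product. For moderate $\kappa$ the same analysis is reassuring. If $\kappa\le3.25$, two extra yes/no answers always secure 89% of the tailored rate.

Section 2 adds partial reviews to the model. Section 3 compares the three learning rates, and Section 4 treats yes/no questions. Section 5 considers signals of arbitrary strength and another cost of reviewing. Section 6 closes with open questions, and the Appendix contains the proofs.

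### 1.1 Related Literature

The signal structure, the measure of learning and the single-format problem come from Murphy (2025). Hu, Ahn, and Jasin (2026) also choose one feedback format by weighing completion against information, in a problem of selecting several items. Shan, Sun, and Wang (2026) study the use of several binary scales. My concern is with reviewers who abandon a sequence of questions at a privately known point.

Bhatt et al. (2021), Pensia, Jog, and Loh (2023), and Kazemi, Pensia, and Jog (2025) bound the worst-case information loss of one quantizer with a given number of cells. I take that loss as a parameter and ask how much more is lost when one design must serve every number of cells.

In information theory this requirement is called successive refinement. Equitz and Cover (1991) show that it can be costly. Lastras and Berger (2001) show that, for squared error and long blocks of observations, it costs at most half a bit per observation at each stage. A reviewer has only one observation, and Theorem 3 implies that no constant number of bits then suffices. For single observations, Dumitrescu and Wu (2004) give design algorithms for a given source, and Effros and Muresan (2002) show that optimal cells need not be intervals. The latter fact is why my lower bounds must allow arbitrary questions.

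The closest sharp bound I know is that of Li (2020), who studies nested quantizers of a uniform source that perform evenly across resolutions. His solution spreads cell sizes log-uniformly over a factor of two, and his converse uses the fact that a split at least doubles the number of cells. My constant $2\ln2$ has the same origin. His penalty is a constant factor. To my knowledge, the worst case over sources, its rate $\ln\kappa/\ln\ln\kappa$, and the formulas of Section 4 are new.

The proofs use several standard tools. The lower bounds use the counting argument behind the inequality of Kraft (1949). The upper bounds combine the interval coding of Gilbert and Moore (1959), the systematic sampling of Madow (1949), and a sampling inequality for submodular functions of the kind in Feige, Mirrokni, and Vondrák (2011). Diminishing returns to thresholds is the Monge property familiar from quantizer design.

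## 2 Model

The state is $\theta\in\{L,H\}$. A reviewer's signal is $-\mu+\epsilon$ in state $L$ and $\mu+\epsilon$ in state $H$. Taste shocks $\epsilon$ are independent across reviewers and have density $f$.

**Assumption 1.** The density $f$ is positive and log-concave on $\mathbb R$. Its score $x:=-f'/f$, which is nondecreasing, satisfies $I_f:=\int x^2f<\infty$.

A review system with finitely many reviews is a finite Borel partition $\mathcal P$ of $\mathbb R$. Its *information* is
$$I(\mathcal P):=\sum_{A\in\mathcal P}\varphi(A),\qquad \varphi(A):=\frac{\left(\int_A xf\right)^2}{\int_A f},$$
with $\varphi(A)=0$ for null sets. Let $I_k$ be the largest information of a partition with at most $k$ cells, so that $I_1=0$, and put $I_\infty:=I_f$. The learning loss of the best binary review is
$$\kappa_f:=I_f/I_2.$$

A review with $k$ possible answers costs $C(k)$, where $C$ is increasing, and each reviewer has a willingness $W$ to bear this cost. Her *capacity* $K\in\{1,2,\dots,\infty\}$ is the supremum of the $k\geq 2$ with $C(k)\le W$, or 1 if there is none. Capacities are i.i.d. and independent of the signals and the state. Write $p_k:=\mathbb P(K\ge k)$ and assume $p_2>0$.

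**Definition 1.** A *questionnaire* is a finite rooted tree with a Borel set $A_v$ at each node $v$. The root carries $\mathbb R$. Every node other than a leaf has at least two children, whose sets partition its own (empty sets are allowed). The *size* $\sigma(v)$ is the product of the numbers of children of the strict ancestors of $v$. In a *threshold questionnaire*, every $A_v$ is an interval.

A reviewer follows the path of nodes that contain her signal, and stops at the last one whose size is at most her capacity. The platform observes where she stops. For instance, a five-star question followed by a yes/no question has size 10, so a reviewer with capacity 7 answers only the first. The possible stopping nodes at capacity $K$ form a partition $\mathcal P_K$. It has at most $K$ cells, because the numbers $1/\sigma(v)$ over these nodes sum to one.

Following Murphy (2025), the *learning efficiency* of an observation with distributions $\gamma_L,\gamma_H$ is
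$$\nu:=1-\min_{\lambda\in[0,1]}\int (d\gamma_L)^\lambda(d\gamma_H)^{1-\lambda}.$$
With $N$ reviewers, the probability of mistaking the state is $(1-\nu)^{N+o(N)}$ (Chernoff, 1952). Information is *scarce* when $\mu\to0$. The next lemma is the counterpart of Murphy's Theorem 2.

**Lemma 1.** *The learning efficiency of a fixed questionnaire is $\frac{\mu^2}{2}\,\mathbb E[I(\mathcal P_K)]+o(\mu^2)$ as $\mu\to0$.*

I therefore measure learning rates by expected information.

**Definition 2.** The *single-format*, *questionnaire* and *tailored* rates are
$$V_S:=\sup_k\,p_kI_k,\qquad V_Q:=\sup_{\text{questionnaires}}\mathbb E[I(\mathcal P_K)],\qquad V_*:=\mathbb E[I_K].$$

The first is the value of Murphy's design problem. The last is what a platform would obtain if it saw $K$ before choosing what to ask. A single format is a questionnaire with one question, so $V_S\le V_Q\le V_*$.

### 2.1 Discussion of Model

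Two assumptions go beyond Murphy's model. The first is that willingness acts as a budget: a reviewer keeps answering until the next question would exceed it. This is generous to questionnaires, since nobody quits while she can afford to continue.

The second is that a sequence of questions costs as much as one question whose number of options is the product of theirs. Two yes/no questions are thus treated as a four-way choice. This holds if effort adds across questions and is logarithmic in the number of options, as Hick (1952) found to be roughly true of choice times. For the yes/no questions of Section 4, it says only that cost increases with the number of questions answered. Section 5.2 discusses a cost under which the conclusion changes.

The platform may also draw a questionnaire at random for each reviewer and record the draw. The resulting rate is an average of rates, so it cannot exceed $V_Q$. I use such draws in the upper bounds because they give designs that do not depend on the distribution of $K$.

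## 3 Quantifying the Gain from Partial Reviews

I first compare questionnaires with the best single format, and then with tailored reviews. Suprema over $(f,K)$ range over densities that satisfy Assumption 1 and over all distributions of capacity.

### 3.1 Questionnaires and Single Formats

**Proposition 1.** *For every $\kappa>1$,*
$$\sup_{(f,K):\ \kappa_f\le\kappa}\frac{V_Q}{V_S}=\sup_{(f,K):\ \kappa_f\le\kappa}\frac{V_*}{V_S}=1+\ln\kappa .$$

The upper bound is the familiar comparison between a monopolist's best uniform price and perfect discrimination, with $I_k$ as the price and $p_k$ as demand. The lower bound uses tastes whose optimal reviews are, in the limit, nested in a balanced tree. For the generalized normal family, Murphy's bound $\kappa_f<3.25$ implies that no questionnaire improves on the best single format by more than a factor of 2.18.

### 3.2 Questionnaires and Tailored Reviews

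Optimal reviews are not usually nested in this way. An example shows what goes wrong.

Let there be four kinds of experience, numbered 0 to 3. Kind 0 is ordinary, and each later kind is far rarer and far more revealing than the one before. The information in a review is then determined by the most common kind it contains. Let kinds 1, 2 and 3 be worth 1, 1 and 2 when separated from more common kinds. Lemma 5 constructs log-concave tastes that approach these values.

Suppose that capacities 2 and 4 are equally likely. Since $I_2=2$, $I_3=3$ and $I_4=4$, we have $V_S=2$ and $V_*=3$. The best question for an impatient reviewer asks whether her experience was of kind 3. But one follow-up cannot separate the three remaining kinds, so the two types of reviewer yield 2 and 3. If the first question instead splits $\{0,1\}$ from $\{2,3\}$, they yield 1 and 4. Either design has rate $5/2$.

The main result finds how large this gap can be. Define
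$$\Lambda(\kappa):=\sup_{(f,K):\ \kappa_f\le\kappa}\frac{V_*}{V_Q}.$$

**Theorem 1.** *For all sufficiently large $\kappa$,*
$$\frac{2\ln2\cdot\ln\kappa}{\ln\ln\kappa+2}\ \le\ \Lambda(\kappa)\ \le\ \frac{2\ln2\cdot\ln\kappa}{\ln\ln\kappa}.\tag{1}$$
*Moreover:*

*(i) the lower bound is met by examples in which $V_Q\le\big(1+O(1/\ln\ln\kappa)\big)V_S$; and*

*(ii) the upper bound is guaranteed by a random threshold questionnaire that depends on $f$ but not on the distribution of $K$.*

The lower bound repeats the example with $m$ groups of reviewers. Each group is useful mainly for its own block of experiences, and more patient groups need more common experiences. A branch of the questionnaire serves an impatient group only if it has already excluded the more common experiences. That branch is then useless to every more patient group. The groups must therefore divide the tree among themselves, which costs a factor of $m$.

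For this argument to work, each block must be worth much more than $m$ times the previous one. Otherwise a group could make do with the distinctions drawn for the group before it. Hence $\kappa$ is roughly $m^m$, and $m$ is roughly $\ln\kappa/\ln\ln\kappa$. The remaining factor $2\ln2$ arises because size at least doubles with each question, so reviewers typically stop with some capacity unused.

The upper bound shows that this is essentially the only obstacle. For any tastes, a short list of optimal review systems is enough to serve every capacity, and their thresholds can be interleaved in one tree.

## 4 Application: Yes/No Questions

Suppose now that every question has two answers. A reviewer is described by the number $D\in\{0,1,\dots,\infty\}$ of questions she will answer, so I take $K=2^D$. Let $V_Y$ be the supremum of the rates of yes/no questionnaires. The tailored rate $V_*=\mathbb E[I_{2^D}]$ is also the rate of a platform that asks yes/no questions but knows $D$ in advance. The gap between the two is therefore due only to not knowing when the reviewer will quit.

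For $\kappa>1$ and $\rho\in(0,1)$, let $h_0:=0$ and $h_m:=m/(\kappa^{1/m}-1)$ for integers $m\ge1$. Define
$$\Gamma(\kappa):=1+\max_{m\ge1}\frac{m}{1+h_m},\qquad \Phi(\rho,\kappa):=\max_{m\ge0}\big\{\rho(m+1)-(1-\rho)h_m\big\}.\tag{2}$$
Roughly, $\Phi$ is the factor by which capacities must be multiplied to secure a share $\rho$ of the tailored rate, and $1/\Gamma$ is the share at which that factor is one.

**Lemma 2.** *The maxima in (2) exist, and $\Phi(1/\Gamma(\kappa),\kappa)=1$. As $\kappa\to\infty$,*
$$\Gamma(\kappa)=\frac{\ln\kappa}{1+\ln\ln\kappa}+O(1).$$
*For all $\rho\in(0,1)$ and $\kappa>1$,*
$$\frac{\rho^2\ln\kappa}{4(1-\rho)}\le\Phi(\rho,\kappa)\le\rho+\frac{(1+\rho)^2\ln\kappa}{16(1-\rho)}.$$

**Theorem 2.** *Fix $\kappa>1$ and write $\Gamma=\Gamma(\kappa)$.*

*(i) Over all $f$ with $\kappa_f\le\kappa$ and all distributions of $D$,*
$$\Gamma-\tfrac12\ \le\ \sup\frac{V_*}{V_Y}\ \le\ \Gamma+2\sqrt\Gamma .$$

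*(ii) Fix an integer $d\ge1$. Over all $f$ with $I_f\le\kappa I_{2^d}$, and all distributions of $D$ under which every reviewer answers either no question or at least $d$,*
$$\Gamma-2^{-d}\ \le\ \sup\frac{V_*}{V_Y}\ \le\ \frac{\Gamma}{1-2^{-d}} .$$

In part (ii), $\kappa$ bounds the loss of the best review that the least patient participant can give. The two bounds meet as $d$ grows, so $\Gamma(\kappa)$ is the exact limiting value for every $\kappa$, small or large.

### 4.1 Extra Questions

A platform might be able to make questions easier, so that each participant answers more of them. Say that $t$ extra questions *guarantee the share $\rho$ at $\kappa$* if, for every $f$ with $\kappa_f\le\kappa$ and every distribution of $D$, some yes/no questionnaire satisfies
$$\mathbb E\big[I(\mathcal P_{2^{D+t}})\mathbb 1\{D\ge1\}\big]\ \ge\ \rho\,\mathbb E[I_{2^D}].$$

**Theorem 3.** *Let $\kappa>1$ and $\rho\in(0,1)$, and let $t\ge0$ be an integer.*

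*(i) If $2^t\ge\Phi(\rho,\kappa)+\frac12$, then $t$ extra questions guarantee the share $\rho$ at $\kappa$, and threshold questions suffice.*

*(ii) If $2^t<\Phi(\rho,\kappa)-\frac12$, then they do not.*

At most one value of $t$ falls between the two cases. Together with Lemma 2, the theorem gives the following.

**Corollary 1.** *Uniformly over $\kappa>1$ and $\rho\in[\frac12,1)$, the least number of extra questions that guarantees the share $\rho$ at $\kappa$ is*
$$\log_2\Big(1+\frac{\ln\kappa}{1-\rho}\Big)+O(1).$$
*In particular, for no $\kappa>1$ does a finite number of extra questions guarantee the whole tailored rate.*

At $\kappa=3.25$, Lemma 2 gives $\Phi<1.5$ for $\rho=0.70$, $\Phi<3.5$ for $\rho=0.89$, and $\Phi<7.5$ for $\rho=0.95$. One, two and three extra questions therefore guarantee 70%, 89% and 95% of the tailored rate. Taking $m=5$ in (2) gives $\Phi(0.89,3.25)>3$, so one extra question does not guarantee 89%.

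## 5 Extensions

### 5.1 Signals of Arbitrary Strength

Let the signal have distinct positive densities $f_L,f_H$ with a monotone likelihood ratio. They need not be close to each other, or be shifts of one density. Redefine $V_S$, $V_Q$ and $V_*$ as the suprema of the learning efficiency $\nu$ over single formats, questionnaires and tailored reviews. Redefine $\kappa_f$ as the efficiency of the full signal divided by that of the best binary review.

**Proposition 2.** *With these definitions, and with suprema taken over all such pairs $(f_L,f_H)$, Proposition 1 and the bounds (1) remain true.*

Allowing strong signals therefore does not make the worst case appreciably worse.

### 5.2 Costs That Depend on the Whole Scale

In Definition 1, a reviewer's cost depends only on the questions she sees. Suppose instead that the platform chooses any nested sequence of partitions, the $k$th having $k$ cells, and that a reviewer of capacity $k$ reports her cell in the $k$th. A question asked on one branch then raises the cost of further answers on every other branch.

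Under this cost the loss is bounded. Information is submodular in the set of thresholds (Lemma 3). Adding the best available threshold thus closes at least a fraction $1/(k-1)$ of the remaining gap to $I_k$, simultaneously for all $k$. After $k-1$ steps, information is at least $(1-1/e)I_k$. This is the greedy argument of Nemhauser, Wolsey, and Fisher (1978). The unbounded loss in Theorem 1 arises because effort saved on one branch of a questionnaire cannot be spent on another.

## 6 Conclusion

With log-concave tastes and scarce information, recording partial reviews can improve on the best single format by a factor of up to $1+\ln\kappa$. It can also achieve almost nothing, while falling short of tailored reviews by a factor of order $\ln\kappa/\ln\ln\kappa$. The trade-off between frequency and detail therefore survives when reviewers are allowed to stop early.

Two quantities remain undetermined. One is the additive constant in the denominator of (1). The other is the exact worst case at a fixed $\kappa$ when some reviewers answer only one question. The analysis also leaves open what happens when the decision to quit depends on the reviewer's experience.

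## A Proofs

Section A.1 proves the two lemmas stated in the text. Sections A.2 and A.3 build the questionnaires and the examples, and the remaining sections apply them. Throughout, $\ell:=\ln\kappa$.

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** In state $\theta$, the reviewer stops at node $v$ with probability $c_vP_\theta(A_v)$. Here $P_\theta$ is the signal distribution, and $c_v$ is the probability that $v$ is a stopping node for her capacity. Hence
$$\nu=\max_\lambda\sum_v c_v\Big[\lambda P_L(A_v)+(1-\lambda)P_H(A_v)-P_L(A_v)^\lambda P_H(A_v)^{1-\lambda}\Big].\tag{3}$$
The density $f$ is absolutely continuous with integrable derivative, so $P_\theta(A)=\int_Af\pm\mu\int_Axf+o(\mu)$, with the plus sign in state $H$. Null sets contribute nothing. For the other sets, Taylor expansion shows that the bracket equals $2\lambda(1-\lambda)\mu^2\varphi(A_v)+o(\mu^2)$, uniformly in $\lambda$. Finally, $\sum_vc_v\varphi(A_v)=\mathbb E[I(\mathcal P_K)]$. □

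**Proof of Lemma 2.** For $z>0$ we have $1/z-1/2\le1/(e^z-1)\le1/z$. Therefore
$$m^2/\ell-m/2\le h_m\le m^2/\ell,$$
and both maxima exist. The inequality $\rho(m+1)-(1-\rho)h_m\le1$ is equivalent to $1/\rho\ge1+m/(1+h_m)$, and likewise with equality. This gives $\Phi(1/\Gamma,\kappa)=1$.

For the upper bound on $\Phi$, maximize $\rho+m(1+\rho)/2-(1-\rho)m^2/\ell$ over real $m$. For the lower bound, take $m=\lfloor m^*\rfloor$ with $m^*=\rho\ell/(2(1-\rho))$. Then
$$\Phi\ge\rho m^*-(1-\rho)(m^*)^2/\ell=\frac{\rho^2\ell}{4(1-\rho)}.$$

For $\Gamma$, minimizing $z+e^{-\ell z}$ over real $z$ shows that
$$\frac{1+h_m}{m}=\frac1m+\frac1{e^{\ell/m}-1}\ \ge\ \frac1m+e^{-\ell/m}\ \ge\ \frac{1+\ln\ell}{\ell}.$$
At $m=\lfloor\ell/\ln\ell\rfloor$, the left side is at most $\frac1m+\frac1{\ell-1}=\frac{1+\ln\ell}{\ell}\big(1+O(\frac{\ln\ell}{\ell})\big)$. Taking reciprocals gives $\Gamma=\ell/(1+\ln\ell)+O(1)$. □

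### A.2 Constructing Questionnaires

This section works in a setting broad enough to cover Proposition 2 as well. Let $P$ have a positive density on $\mathbb R$. Let $Y$ be a monotone, nonconstant, integrable function with values in an open interval. On that interval let $\psi\ge0$ be twice continuously differentiable, with $\psi''>0$, $\psi(\mathbb EY)=0$ and $I_f:=\mathbb E\psi(Y)<\infty$. Put
$$\varphi(A):=P(A)\,\psi(\mathbb E[Y\mid A]),$$
and define $I(\mathcal P)$ and $I_k$ as before. Section 2 is the case $Y=x$, $\psi(y)=y^2$. By reflection I may assume that $Y$ is nondecreasing.

For finite $T\subset\mathbb R$, let $G(T)$ be the information of the partition into intervals cut at the points of $T$. Thus $G(\emptyset)=0$.

**Lemma 3.**

*(i) Refining a partition does not lower its information.*

*(ii) $I_k=\max_{|T|\le k-1}G(T)$. Also $I_2>0$ and $I_k\uparrow I_f$.*

*(iii) $G$ is submodular. In particular, $I_k\le(k-1)I_2$.*

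*(iv) Suppose a random finite set $R$ always contains $T'$, and contains each point of $T$ with probability at least $\alpha$. Then $\mathbb E\,G(R)\ge G(T')+\alpha\,(G(T)-G(T'))$.*

*Proof.* Part (i) is Jensen's inequality.

(ii) Take a partition with non-null cells $A_i$, and let $\psi_i$ be the tangent line to $\psi$ at $\mathbb E[Y\mid A_i]$. Its information is $\sum_i\mathbb E[\psi_i(Y);A_i]$. Reassign each signal to the tangent that is largest at its value of $Y$, breaking ties by smallest slope and then by smallest index. The sum does not fall, and the new cells $A_i'$ are intervals. Since $\psi_i\le\psi$, we have $\mathbb E[\psi_i(Y);A_i']\le\varphi(A_i')$. So intervals suffice.

The bound $0\le\varphi(A)\le\mathbb E[\psi(Y);A]$ makes $\varphi$ continuous in the endpoints of an interval in $[-\infty,\infty]$, including when the interval degenerates. The maximum is therefore attained. Strict convexity and nonconstancy of $Y$ give $I_2>0$. Jensen's inequality gives $I_k\le I_f$. Martingale convergence and Fatou's lemma, along finite partitions generating the Borel sets, give $I_k\to I_f$.

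(iii) Let $B(y,c):=\psi(y)-\psi(c)-\psi'(c)(y-c)=\int_y^c(z-y)\psi''(z)\,dz$. Suppose a new threshold splits a cell into parts with probabilities $P_1,P_2$ and means $y_1\le y_2$. The gain in information is
$$\min_c\ \{P_1B(y_1,c)+P_2B(y_2,c)\},$$
and the minimum is attained at the mean $\bar y$ of the cell.

If more thresholds are already present, the two parts are smaller intervals adjacent to the new threshold. Their probabilities and means satisfy $P_i'\le P_i$ and $y_1\le y_1'\le y_2'\le y_2$. Let $c'$ be the point of $[y_1',y_2']$ nearest to $\bar y$. Either $c'=y_1'$ or $y_1\le y_1'\le c'\le\bar y$. In both cases the integral formula gives $B(y_1',c')\le B(y_1,\bar y)$. Symmetrically, $B(y_2',c')\le B(y_2,\bar y)$. So the gain is weakly smaller, which is submodularity.

(iv) List $T$ as $\tau_1,\dots,\tau_n$, and let $g_i\ge0$ be the gain from adding $\tau_i$ to $T'\cup\{\tau_1,\dots,\tau_{i-1}\}$. By (i) and (iii),
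$$G(R)\ge G(T')+\sum_{i:\,\tau_i\in R}g_i.$$
Take expectations and use $\sum_ig_i=G(T'\cup T)-G(T')\ge G(T)-G(T')$. □

The next lemma supplies the questionnaires for all three theorems.

**Lemma 4.** *Let $k,a\ge2$ be integers, let $\rho\in(0,1)$ and $\kappa>1$, and suppose $I_f\le\kappa I_k$. There is a random nondecreasing function $g:\mathbb R\to(0,1)$ with the following properties, where $\mathcal C_\sigma$ denotes the partition of signals $s$ by the value of $\lfloor\sigma g(s)\rfloor$.*

*(i) For every multiple $\sigma$ of $a$ and every finite $K\ge k$,*
$$\mathbb E\,I(\mathcal C_\sigma)\ \ge\ \rho I_K\cdot\min\Big\{1,\ \frac{\sigma(1-1/a)}{K\,\Phi(\rho,\kappa)}\Big\}.\tag{4}$$

*(ii) There is a nonrandom $\bar\sigma$ such that $I(\mathcal C_\sigma)\ge\rho I_f$ for all $\sigma\ge\bar\sigma$.*

*Proof.* **Step 1: a short list of review systems.** Put $b_{-1}=0$ and $T_{-1}=\emptyset$. Given $b_{j-1}<\rho I_f$, choose an integer $n_j\ge k-1$ that attains
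$$c_j:=\max_{n\ge k-1}\frac{\rho I_{n+1}-b_{j-1}}{n}.$$
The ratio is positive for large $n$ and tends to zero, so the maximum exists and is positive. Put $b_j:=I_{n_j+1}$, and choose $T_j$ with $|T_j|\le n_j$ and $G(T_j)=b_j$. Then $b_0\ge I_k>0$ and $b_j>b_{j-1}/\rho$. The process therefore stops at some $m\ge0$ with $b_m\ge\rho I_f$. By the definition of $c_j$,
$$b_{j-1}+Kc_j\ge\rho I_K\qquad\text{for all finite }K\ge k.\tag{5}$$

**Step 2: shares.** Give system $j$ the share
$$q_j:=\frac{\rho b_j-b_{j-1}}{b_j-b_{j-1}}=\frac{n_jc_j}{b_j-b_{j-1}}>0 .$$
Then $q_0=\rho$. For $j\ge1$, $q_j=\rho-(1-\rho)/(r_j-1)$, where $r_j:=b_j/b_{j-1}$. The product of the $r_j$ is $b_m/b_0\le\kappa$. The function $z\mapsto1/(e^z-1)$ is convex and decreasing, so $\sum_{j=1}^m1/(r_j-1)\ge h_m$. Hence
$$\sum_{j=0}^mq_j\le\rho(m+1)-(1-\rho)h_m\le\Phi:=\Phi(\rho,\kappa).$$

**Step 3: interleaving.** For each threshold $\tau\in\bigcup_jT_j$, put
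$$\omega(\tau):=\frac{1-1/a}{\Phi}\sum_{j:\,\tau\in T_j}\frac{q_j}{n_j}.$$
These numbers sum to at most $1-1/a$. Let $U$ be uniform on $(0,1/a)$ and define
$$g(s):=U+\sum_{\tau<s}\omega(\tau)\in(0,1).$$

Let $R$ be the set of thresholds $\tau$ for which $(g(\tau),g(\tau)+\omega(\tau)]$ contains a multiple of $1/\sigma$. If $\tau\in R$ and $s\le\tau<s'$, then $\lfloor\sigma g(s)\rfloor<\lfloor\sigma g(s')\rfloor$. So $I(\mathcal C_\sigma)\ge G(R)$. If $\sigma\omega(\tau)\ge1$, then $\tau$ always lies in $R$. For large $\sigma$ we therefore have $R\supseteq T_m$, which proves (ii).

When $a$ divides $\sigma$, the variable $\sigma U$ is uniform modulo one, so $\mathbb P(\tau\in R)=\min\{1,\sigma\omega(\tau)\}$. Put $z:=\sigma(1-1/a)/\Phi$. Each point of $T_j$ lies in $R$ with probability at least $\min\{1,zq_j/n_j\}$.

If $zq_j\ge n_j$ for every $j$, then $G(R)\ge b_m\ge\rho I_K$. Otherwise let $j$ be the first index with $zq_j<n_j$. Then $R$ always contains $T_{j-1}$, and Lemma 3(iv) gives
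$$\mathbb E\,G(R)\ge b_{j-1}+\frac{zq_j}{n_j}(b_j-b_{j-1})=b_{j-1}+zc_j\ge\min\{1,z/K\}\,(b_{j-1}+Kc_j).$$
Now (5) yields (4). □

The partitions $\mathcal C_a,\mathcal C_{2a},\mathcal C_{4a},\dots$ define a random threshold questionnaire, which I call $\mathcal Q_a$. Its first question has $a$ options, and every later question has two. End it at the first size that is at least $\bar\sigma$. A reviewer who reaches the end supplies at least $\rho I_f$, which is at least the right side of (4). So the ending can be ignored when applying (4), and reviewers of infinite capacity supply at least $\rho I_\infty$.

If $a$ is a power of two, the first question can be replaced by the yes/no questions $\mathcal C_2,\mathcal C_4,\dots,\mathcal C_a$.

### A.3 Constructing Examples

**Lemma 5.** *Fix weights $w_1,\dots,w_n>0$ and put $w_0=w_\infty=0$. For each small $\delta>0$ there are a density $f$ with bounded score that satisfies Assumption 1, consecutive intervals $J_0,\dots,J_n$ partitioning $\mathbb R$, and an assignment of a* leader *$\iota(A)\in\{0,\dots,n,\infty\}$ to every Borel set, such that the following hold. Here $P$ has density $f$, and limits are as $\delta\to0$.*

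*(i) If $A\subseteq A'$, then $\iota(A)\ge\iota(A')$.*

*(ii) $\varphi(A)\le w_{\iota(A)}P(A\mid J_{\iota(A)})+\varepsilon_\delta$, where $\varepsilon_\delta\to0$ does not depend on $A$. The first term is zero if $\iota(A)=\infty$.*

*(iii) $\varphi(J_i\cup\dots\cup J_{i'})\to w_i$ for $i\le i'$.*

*(iv) $I_f\to\sum_iw_i$. For $k\le n+1$, $I_k$ tends to the sum of the $k-1$ largest weights.*

*Proof.* For $i\ge1$ put $P_i:=\delta^i$ and $x_i:=\sqrt{w_i}\,\delta^{-i/2}$. Put
$$P_0:=1-\sum_{i\ge1}P_i,\qquad x_0:=-\frac{1}{P_0}\sum_{i\ge1}P_ix_i.$$
For small $\delta$ we have $P_0\ge1/2$ and $x_0<0<x_1<\dots<x_n$. Also $P_ix_i^2=w_i$ for $i\ge1$, and $P_0x_0^2=O(\delta)$.

For $1\le i\le n$ let $y_i:=\sum_{i'\ge i}P_{i'}x_{i'}$. Set $s_1:=0$ and $s_{i+1}:=s_i+\ln(y_i/y_{i+1})/x_i$ for $1\le i<n$. Let $J_0,\dots,J_n$ be the intervals cut at $s_1,\dots,s_n$. Let $f$ be the continuous function with $f(s_i)=y_i$ whose logarithm has slope $-x_i$ on $J_i$. Integration gives $\int_{J_i}f=P_i$ for every $i$. So $f$ is a positive log-concave density with score $x_i$ on $J_i$, and $I_f\to\sum_iw_i$.

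Write $\alpha_i:=P(A\mid J_i)$. Let $\iota(A)$ be the least $i$ with $\alpha_i>\sqrt\delta$, or $\infty$ if there is none. Part (i) is immediate.

For non-null $A$,
$$\varphi(A)=\Big(\sum_ie_i\Big)^2,\qquad e_i:=\frac{\alpha_iP_ix_i}{\sqrt{P(A)}}.$$
Since $P(A)\ge\alpha_iP_i$, we always have $e_i^2\le\alpha_iP_ix_i^2$. For $i<\iota(A)$ this is $O(\sqrt\delta)$. For $i>\iota(A)$ we have $P(A)\ge\sqrt\delta P_{\iota(A)}$ and $P_i\le2\delta P_{\iota(A)}$, so $e_i^2\le2\sqrt\delta\,w_i$. Every term other than the leader's is thus $O(\delta^{1/4})$, uniformly in $A$. This proves (ii). In (iii), the leader is $i$, $\alpha_i=1$ and $P_i/P(A)\to1$, so $e_i^2\to w_i$.

For (iv), take a partition with at most $k$ cells. By (ii), the cells with leader $i$ contribute at most $w_i+k\varepsilon_\delta$ in total. Some cell has $\alpha_0\ge1/k>\sqrt\delta$, so at most $k-1$ leaders other than 0 occur. This gives the upper bound on $I_k$. By (iii), it is attained in the limit by cutting at the points $s_i$ that correspond to the $k-1$ largest weights. □

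**The block example.** Fix integers $k\ge2$ and $m\ge1$ and a real $r>1$. Let $M$ be a large power of two. Put $k_{-1}:=1$, $b_{-1}:=0$, $u_{m+1}:=0$, and for $0\le j\le m$,
$$k_j:=kM^j,\qquad b_j:=r^j,\qquad u_j:=\frac{b_j-b_{j-1}}{k_j-k_{j-1}}.$$
Block $j$ consists of $k_j-k_{j-1}$ indices, each of weight $u_j$. Number the indices so that block $m$ comes first and block 0 comes last, and apply Lemma 5. Blocks with larger $j$ thus consist of more common experiences.

Limits in this example are taken first as $\delta\to0$ and then as $M\to\infty$. For $j\ge1$ we have $k_ju_j\to b_j-b_{j-1}$. For all $j$ we have $u_{j+1}/u_j=O(1/M)$, so the weights decrease in $j$ when $M$ is large. By Lemma 5(iv), as $\delta\to0$,
$$I_f\to r^m,\qquad I_K\to b_{j-1}+(K-k_{j-1})u_j\quad\text{for }k_{j-1}\le K\le k_j.\tag{6}$$
In particular $I_f/I_k\to r^m$. Writing $h:=m/(r-1)$, we also have
$$\sum_{j=0}^m\frac{b_{j-1}}{k_ju_j}\to h.\tag{7}$$

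Given a questionnaire, draw a path from the root to a leaf by choosing a child uniformly at each node. This path is a counting device and has nothing to do with the distribution of signals. Let $v_K$ be its last node of size at most $K$, and put $\sigma_K:=\sigma(v_K)$.

**Lemma 6.** *Let $\mathcal K_0,\dots,\mathcal K_m$ be finite sets of positive integers, possibly empty, with every element of $\mathcal K_j$ below every element of $\mathcal K_{j'}$ when $j<j'$. In the block example, every questionnaire admits disjoint events $E_0,\dots,E_m$ for the random path such that, for $K\in\mathcal K_j$,*
$$I(\mathcal P_K)\le b_{j-1}+u_j\,\mathbb E[\sigma_K\mathbb 1_{E_j}]+K(u_{j+1}+\varepsilon_\delta).\tag{8}$$

*Proof.* Let $E_j$ be the event that $\iota(A_{v_K})$ lies in block $j$ for some $K\in\mathcal K_j$. Along any path, $\iota(A_{v_K})$ is nondecreasing in $K$ by Lemma 5(i). For $j<j'$, the capacities in $\mathcal K_{j'}$ are larger than those in $\mathcal K_j$, while the indices in block $j'$ are smaller than those in block $j$. So $E_j$ and $E_{j'}$ are disjoint.

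Apply Lemma 5(ii) to the at most $K$ cells of $\mathcal P_K$, and set aside the error $K\varepsilon_\delta$. Cells whose leaders lie in blocks $0,\dots,j-1$ contribute at most the total weight $b_{j-1}$ of those blocks. Each cell with a leader in block $j$ contributes at most $u_j$. Every other cell contributes at most $u_{j+1}$.

A stopping node $v$ equals $v_K$ with probability $1/\sigma(v)$. The number of cells with a leader in block $j$ is therefore
$$\mathbb E\big[\sigma_K\mathbb 1\{\iota(A_{v_K})\text{ is in block }j\}\big]\le\mathbb E[\sigma_K\mathbb 1_{E_j}].\qquad\square$$

### A.4 Proofs for Section 3

**Proof of Proposition 1.** Let $0<z<I_f$, and let $k$ be the least integer with $I_k\ge z$. Then $\mathbb P(I_K\ge z)=p_k\le\min\{p_2,V_S/z\}$. Hence
$$V_*=\int_0^{I_f}\mathbb P(I_K\ge z)\,dz\le p_2I_2+V_S\ln\frac{I_f}{I_2}\le(1+\ln\kappa)V_S.\tag{9}$$

Since $V_Q\le V_*$, it remains to bound $V_Q/V_S$ from below. Take $m$ so large that $r:=\kappa^{1/(m+1)}\le2$, and apply Lemma 5 with $n=2^{m+1}-1$. For $1\le j\le m+1$, say that an index has level $j$ if it is an odd multiple of $2^{m+1-j}$. There are $2^{j-1}$ such indices.

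Give the index of level 1 weight 1. For $j\ge2$, divide the weight $r^{j-1}-r^{j-2}$ equally among the indices of level $j$. Individual weights are nonincreasing in the level because $r\le2$. So $I_{2^j}\to r^{j-1}$ and $\kappa_f\to r^m<\kappa$.

Let $K$ take the values $2,4,\dots,2^{m+1}$, with $p_{2^j}=r^{1-j}$. Then $V_S\to1$. Now ask for the $m+1$ binary digits of the index of the interval containing the signal, most significant first. After $j$ questions, the smallest indices of the cells are 0 and the indices of level at most $j$. By Lemma 5(iii), $I(\mathcal P_{2^j})\to r^{j-1}$. The rate of this questionnaire therefore tends to $1+m(1-1/r)$, which tends to $1+\ln\kappa$ as $m\to\infty$. □

**Proof of Theorem 1.**

*Lower bound and part (i).* Take the block example with $k=2$. Let $\mathcal K_0$ be empty, and for $1\le j\le m$ let $\mathcal K_j$ consist of the integers $K$ with $k_j/2\le K<k_j$. Give the capacity $K\in\mathcal K_j$ the probability
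$$\frac1{Z\,u_jK(K+1)},$$
where $Z$ is the normalizing constant. Note that
$$\sum_{K\in\mathcal K_j}\frac1{K(K+1)}=\frac1{k_j},\qquad\sum_{K\in\mathcal K_j}\frac{K-k_{j-1}}{K(K+1)}\to\ln2 .$$
By (6) and (7), $ZV_*\to h+m\ln2$.

**Claim.** On every path of every questionnaire,
$$\sum_{K\in\mathcal K_j}\frac{\sigma_K}{K(K+1)}\le\frac12 .$$

Sizes at least double along a path, so at most one size on the path lies in $\mathcal K_j$. If none does, then $\sigma_K<k_j/2$ throughout $\mathcal K_j$, and the sum is at most $1/2$. If a size $\sigma$ does, then $\sigma_K\le\sigma/2$ for $K<\sigma$, and $\sigma_K=\sigma$ for the other $K\in\mathcal K_j$. The sum is then at most
$$\frac\sigma2\Big(\frac2{k_j}-\frac1\sigma\Big)+\sigma\Big(\frac1\sigma-\frac1{k_j}\Big)=\frac12 .$$
This proves the claim.

Average (8) over capacities. The first term contributes $h+o(1)$ to $Z\,\mathbb E[I(\mathcal P_K)]$, by (7). The second contributes at most $\frac12\sum_j\mathbb P(E_j)\le\frac12$, by the claim. The third contributes $o(1)$, uniformly over questionnaires. So $ZV_Q\le h+\frac12+o(1)$, and
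$$\liminf\frac{V_*}{V_Q}\ \ge\ \frac{m\ln2}{h+1/2}=\frac{2\ln2}{1/m+2/(r-1)}.$$

Choose $r=2\ell$ and $m=\lceil\ell/\ln r\rceil-1$. Then $r^m<\kappa$, so $\kappa_f\le\kappa$ for small $\delta$. As $\kappa\to\infty$,
$$\frac1m+\frac2{r-1}=\frac{\ln\ell+\ln2+1+o(1)}{\ell}.$$
Since $1+\ln2<2$, the lower bound in (1) holds in this example when $\kappa$ is large, $M$ is large given $\kappa$, and $\delta$ is small given both.

For part (i), consider the single format with $k_1/2$ cells. By (6),
$$ZV_S\ge \frac{I_{k_1/2}}{k_1u_1}\ge\frac12-o(1).$$
Hence $V_Q/V_S\le1+2h+o(1)$, and $h=O(1/\ln\ell)$.

*Upper bound and part (ii).* Write $\Gamma=\Gamma(\kappa)$. Apply Lemma 4 with $k=2$ and $\rho=1/\Gamma$, so that $\Phi=1$. Put $a_0:=\lceil\sqrt\Gamma\rceil+1$ and
$$\eta:=\sum_{a=a_0}^{2a_0-1}\frac1a\le\ln2+\frac1{2a_0}.$$
Draw $a\in\{a_0,\dots,2a_0-1\}$ with probability $1/(\eta a)$, and use $\mathcal Q_a$.

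Take a finite capacity $K\ge2a_0$, and write $K=2^j\zeta$ with $j\ge1$ and $\zeta\in[a_0,2a_0)$. The largest size $\sigma\le K$ in the sequence $a,2a,4a,\dots$ is $2^ja$ if $a\le\zeta$, and $2^{j-1}a$ otherwise. Thus
$$\mathbb E\Big[\frac\sigma K\Big]=\frac1{\eta\zeta}\Big(\frac{a_0}2+\frac{\lfloor\zeta\rfloor-a_0+1}2\Big)\ge\frac1{2\eta}.$$
By (4), this reviewer supplies expected information at least $I_K/\beta_1$, where
$$\beta_1:=\frac{2\eta a_0}{a_0-1}\,\Gamma\le\Big(2\ln2+\frac{1+2\ln2}{a_0-1}\Big)\Gamma .$$
The same holds for $K=\infty$, because $\beta_1\ge\Gamma$.

For $2\le K<2a_0$, Lemma 3(iii) shows that the best binary review supplies $I_2\ge I_K/\beta_2$, where $\beta_2:=2(a_0-1)$.

Use the two designs with probabilities proportional to $\beta_1$ and $\beta_2$. Every capacity $K$ then supplies at least $I_K/(\beta_1+\beta_2)$ in expectation. So, whatever the distribution of $K$,
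$$\frac{V_*}{V_Q}\le\beta_1+\beta_2\le2\ln2\cdot\Gamma+7\sqrt\Gamma.\tag{10}$$
By Lemma 2, the right side is $2\ln2\cdot\ell/(1+\ln\ell)+O(\sqrt\ell)$. This is below $2\ln2\cdot\ell/\ln\ell$ for large $\ell$. □

### A.5 Proofs for Section 4

Both lower bounds use one calculation. Take the block example with $k=2^d$, so that every $k_j$ is a power of two. Let $K=k_j$ with probability $1/(Zk_ju_j)$ for $0\le j\le m$, where $Z$ normalizes. Since $k_0u_0=k/(k-1)$, equation (6) gives
$$ZV_*\to\frac{k-1}k+\frac{mr}{r-1}=1-\frac1k+m+h.\tag{11}$$
Fix $t\ge0$ and apply Lemma 6 with $\mathcal K_j=\{2^tk_j\}$. Using $\sigma_{2^tk_j}\le2^tk_j$ and (7), we obtain, uniformly over questionnaires,
$$Z\,\mathbb E[I(\mathcal P_{2^tK})]\le h+2^t\sum_j\mathbb P(E_j)+o(1)\le h+2^t+o(1).\tag{12}$$
If $r<\kappa^{1/m}$, the example satisfies $I_f\le\kappa I_k$ for small $\delta$. As $r\uparrow\kappa^{1/m}$, we have $h\to h_m$.

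**Proof of Theorem 2.** Take $t=0$ in (11) and (12). The supremum in part (ii) is at least
$$\frac{1-2^{-d}+m+h_m}{1+h_m}\ge1+\frac m{1+h_m}-2^{-d}$$
for every $m\ge1$. This is the lower bound in (ii), and the case $d=1$ is the lower bound in (i).

For the upper bound in (ii), apply Lemma 4 with $k=a=2^d$ and $\rho=1/\Gamma$, and use the yes/no form of $\mathcal Q_a$. A reviewer with capacity $K=2^D\ge a$ reaches size $K$ or the end of the questionnaire. By (4), she supplies at least $(1-2^{-d})I_K/\Gamma$ in expectation.

For the upper bound in (i), take $k=2$, and let $a$ be the power of two in $[1+\sqrt\Gamma,\,2+2\sqrt\Gamma)$. The same argument gives
$$\mathbb E[I_K;K\ge a]\le\frac a{a-1}\Gamma\,V_Y\le(\Gamma+\sqrt\Gamma)V_Y.$$
If $K<a$, then $K\le a/2$, so $I_K\le(K-1)I_2\le\sqrt\Gamma I_2$. Hence $\mathbb E[I_K;K<a]\le\sqrt\Gamma\,p_2I_2\le\sqrt\Gamma\,V_Y$. Adding the two bounds completes the proof. □

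**Proof of Theorem 3.** (i) Apply Lemma 4 with $k=2$ and $a=2^{t+1}$, and use the yes/no form of $\mathcal Q_a$. For finite $D\ge1$, the size $\sigma=2^{D+t}$ is a multiple of $a$, and
$$\frac{\sigma(1-1/a)}{2^D\Phi}=\frac{2^t-1/2}{\Phi}\ge1.$$
By (4), this reviewer supplies at least $\rho I_{2^D}$ in expectation. The same holds for $D=\infty$. Averaging over $D$ shows that some realization of $\mathcal Q_a$ meets the required bound.

(ii) Let $m$ attain $\Phi$ in (2). The hypothesis gives $\Phi>3/2$, so $m\ge1$. It also gives
$$2^t+h_m<\rho(m+1+h_m)-\tfrac12<\rho\big(\tfrac12+m+h_m\big).$$
The strict inequality persists with $h$ in place of $h_m$ when $r$ is slightly below $\kappa^{1/m}$. By (11) and (12) with $k=2$, every questionnaire then falls short of the share $\rho$, once $M$ is large and $\delta$ is small. □

**Proof of Corollary 1.** Let $t^*$ be the least number of extra questions. Since $\Phi\ge\rho\ge\frac12$, Theorem 3 gives
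$$\max\{1,\Phi-\tfrac12\}\le2^{t^*}\le2\Phi+1.$$
Lemma 2 gives $\frac{\ell}{16(1-\rho)}\le\Phi\le1+\frac{\ell}{4(1-\rho)}$, and the formula follows. A number of questions that guaranteed the whole tailored rate would guarantee every share $\rho<1$. This is impossible because $t^*\to\infty$ as $\rho\to1$. □

### A.6 Proofs for Section 5

**Proof of Proposition 2.** For $\lambda\in(0,1)$, apply Section A.2 with
$$P=P_H,\qquad Y=f_L/f_H,\qquad\psi(y)=\lambda y+1-\lambda-y^\lambda.$$
Write $I^\lambda(\mathcal P)$, $I_k^\lambda$ and $I^\lambda_\infty$ for the resulting quantities. Formula (3) holds for any pair of signal distributions, and it gives
$$V_S=\sup_{\lambda,k}p_kI_k^\lambda,\qquad V_Q=\sup_{\lambda,\ \text{questionnaires}}\mathbb E[I^\lambda(\mathcal P_K)],\qquad V_*=\sup_\lambda\mathbb E[I_K^\lambda].$$
Also $\kappa_f=\nu_\infty/\nu_2$, where $\nu_k:=\sup_\lambda I_k^\lambda$.

*Upper bounds.* For each $\lambda$, repeat (9) with the integral split at $\nu_2$. This gives
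$$\mathbb E[I_K^\lambda]\le p_2\nu_2+V_S\ln(\nu_\infty/\nu_2)\le(1+\ln\kappa)V_S.$$

For (1), assume $\ell>2$ and let $\lambda'$ be the point of $[1/\ell,1-1/\ell]$ nearest to $\lambda$. For any partition, and for the full signal, $I^\lambda$ is a nonnegative concave function of $\lambda\in[0,1]$. Therefore
$$I^{\lambda'}_K\ge(1-1/\ell)\,I^\lambda_K\quad\text{for all }K,\qquad I_2^{\lambda'}\ge\nu_2/\ell .$$
The second inequality gives $I^{\lambda'}_\infty\le\kappa\ell\,I_2^{\lambda'}$. The proof of (10) applies throughout the setting of Section A.2, so we may use it for $I^{\lambda'}$ with $\kappa\ell$ in place of $\kappa$. Taking the supremum over $\lambda$ and using Lemma 2,
$$\frac{V_*}{V_Q}\le\frac{2\ln2\cdot\Gamma(\kappa\ell)+7\sqrt{\Gamma(\kappa\ell)}}{1-1/\ell}=\frac{2\ln2\cdot\ell}{1+\ln\ell}+O(\sqrt\ell).$$
This gives the upper bound in (1) for large $\kappa$.

*Lower bounds.* Fix one of the examples of Section A.4, and put $f_L(s)=f(s+\mu)$ and $f_H(s)=f(s-\mu)$. The likelihood ratio is monotone because $f$ is log-concave. The score is bounded, so $f_L/f$ and $f_H/f$ equal $1+O(\mu)$ uniformly. By dominated convergence,
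$$x_\mu:=\frac{f_H-f_L}{2\mu f}\to x\quad\text{in }L^2(f).$$
Since $\psi(1)=\psi'(1)=0$ and $\psi''(y)=\lambda(1-\lambda)y^{\lambda-2}$, Taylor's theorem gives
$$I^\lambda(\mathcal P)=(1+O(\mu))\,2\lambda(1-\lambda)\mu^2\,\big\|\mathbb E_f[x_\mu\mid\mathcal P]\big\|_{L^2(f)}^2=2\lambda(1-\lambda)\mu^2\big(I(\mathcal P)+o(1)\big).$$
Conditional expectation is a contraction in $L^2(f)$, so the error is uniform over $\lambda$ and over all partitions. The same expansion holds for the full signal.

As $\mu\to0$, the three learning efficiencies divided by $\mu^2/2$ therefore converge to the rates of Definition 2, and the binary learning loss converges to $I_f/I_2$. The examples have $I_f/I_2$ strictly below $\kappa$, so the lower bounds carry over. □
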